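# Contraction, order, or chaos: a converse theorem for differential positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open system is differentially positive if its linearization preserves a cone field, and nonexpansive if its linearization does not increase a field of norms. The paper shows that these are the only two obstructions to input-induced chaos near an operating point. The result holds for analytic systems of dimension at least two that have a stable, linearly controllable periodic regime, and whose control Lie algebra is infinite dimensional with isotropy irreducible over $\mathbb C$. The input may be scalar and constrained. Either the system is nonexpansive or differentially positive on the controllable region around the regime, or its rescaled transition maps approximate every smooth map of the line. The cone field obtained is semicontinuous and may consist of several cones at a point. In the second alternative, and only then, inputs produce positive Lyapunov exponents almost everywhere on open subsets of arbitrarily small neighborhoods, to which the solutions keep returning. Applications include an exact criterion for a class of Lur'e systems, chaos under arbitrarily small forcing near Hopf bifurcations, and the damping threshold for chaos in the forced pendulum.

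## I. Introduction

Two conditions on the linearization are widely used to certify that a nonlinear system responds simply to its input. The first is contraction, which asks that a norm of the variation does not grow [1], [2]. The second is order, which asks that the variation stays in a cone. A constant cone defines a monotone system [3]. Forni and Sepulchre [4] let the cone depend on the state and called the property differential positivity. They presented it as a local test against the folding of trajectories that underlies homoclinic behavior.

Both conditions are sufficient, and their failure has no evident meaning. A system with no invariant norm and no invariant cone field might still behave simply for a third reason. The present paper shows that, for a broad class of open systems, there is no third reason.

The main result concerns analytic systems near a stable and linearly controllable periodic regime, which may be an equilibrium. We assume that the control Lie algebra is infinite dimensional and that its linear isotropy is irreducible over $\mathbb C$. Then exactly one of the following holds.

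1. On the controllable region around the regime, the system is nonexpansive, or it is differentially positive with respect to a possibly multivalued cone field.
2. Every smooth map of the line is a limit of rescaled transition maps. Suitable inputs create chaos in every neighborhood of the operating point.

The vector field is never perturbed. Only the input signal is chosen, and it respects the given constraints. The theorem has consequences for three topics left open in [4], when they are read as questions about open systems: Lur'e systems, negative feedback loops of monotone systems, and the pendulum below critical damping.

The fact that order restricts chaos goes back to Hirsch, see [5], and was extended to globally orderable manifolds in [6]. The closest converse result known to us is [7], which constructs cone fields for closed systems from one-dimensional normally hyperbolic attractors. Chaos under periodic forcing has been proved for kicked limit cycles and Hopf bifurcations with large shear [8], [9], and for specially built systems [10]. Invariant cones of bilinear systems are studied in [11]. The alternative between invariant cones and homoclinic tangencies is familiar in smooth dynamics [12], [13], where arbitrary $C^1$ perturbations of the map are allowed.

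Several ideas in the proof are borrowed. Multicones come from [14], and a related notion for switching systems appears in [15]. Rescaling near a tangency is classical [16]. Raising the order of a tangency by a passage near a saddle, and deducing universality, is due to Gonchenko, Turaev and Shilnikov [17]. The use of noise to bound an exponent from below follows [18].

Section II explains the mechanism informally. Sections III and IV give the assumptions and definitions. Section V states the converse theorem, Section VI applies it to feedback systems, and Section VII treats the pendulum. The appendix contains the proofs.

## II. The converse theorem in a nutshell

Consider all inputs that start at the operating point and bring the state back to it. Their linearizations form a semigroup of matrices.

If the semigroup is bounded, the worst future amplification of a variation is a norm that never grows. If it is unbounded, an expanding input can be combined with the stable regime to turn the operating point into a saddle. This saddle has one unstable direction and contracts strongly in the others.

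Now ask whether some input turns the unstable direction of the saddle into a stable one. If none does, the variations that can never be sent to the stable subspace form convex cones, and these cones are invariant. This is differential positivity. If one does, the unstable manifold is folded against the stable manifold, and repeated passages near the saddle magnify the fold. Folds can then be combined to give a contact of any order, whose unfolding contains any prescribed polynomial map.

## III. Mathematical preliminaries and basic assumptions

Let $\mathcal X$ be a connected real analytic manifold of dimension $n\ge2$, and let $\mathcal U\subseteq\mathbb R^m$ be open. We consider
$$\Sigma:\qquad \dot x=f(x,u),\qquad (x,u)\in\mathcal X\times\mathcal U,$$
with $f$ analytic. Inputs are piecewise continuous, with one-sided limits in $\mathcal U$, and $\Sigma$ is forward complete. The solution from $x$ at time $0$ is $\psi(t,x,u)$. The symbol $\partial$ denotes the differential with respect to the state, and $j^d$ denotes the jet of order $d$.

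A *transition map* is a map $g=\psi(T,\cdot,u)$ with $T>0$. It is a diffeomorphism onto its image, and it is the period map of the $T$-periodic extension of $u$. Transition maps form a semigroup $\mathcal F$.

**Assumption 1 (operating point).** There are a point $x^*$ and a transition map $g_*=\psi(T_*,\cdot,u_*)$ with $g_*(x^*)=x^*$, such that $Z=\partial g_*(x^*)$ has spectral radius less than one. The linearization along this solution is controllable on $[0,T_*]$.

An exponentially stable equilibrium with controllable linearization satisfies the assumption. By the implicit function theorem, there is a smooth family of *steering maps* $\chi_{y,z}\in\mathcal F$, defined for $y,z$ near $x^*$, with $\chi_{y,z}(y)=z$.

The *controllable region* $\mathcal D$ is the set of states that can be reached from $x^*$ and steered back to $x^*$. The steering maps show that $\mathcal D$ is open. A trajectory with both endpoints in $\mathcal D$ lies in $\mathcal D$.

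Let $\mathfrak L$ be the real Lie algebra generated by the fields $f(\cdot,u)$, $u\in\mathcal U$. Put $V=T_{x^*}\mathcal X$ and use coordinates centered at $x^*$. For $j\ge0$, let $\mathfrak g_j$ be the space of Taylor terms of degree $j+1$ of those fields in $\mathfrak L$ whose terms of lower degree vanish. Then $[\mathfrak g_i,\mathfrak g_j]\subseteq\mathfrak g_{i+j}$, and $\mathfrak g_0$ is a Lie algebra of matrices.

**Assumption 2 (nondegeneracy).** The algebra $\mathfrak L$ is infinite dimensional, and $\mathfrak g_0$ has no invariant subspace in $V\otimes\mathbb C$ other than $0$ and the whole space.

The assumption sets aside systems with a rigid structure, such as affine systems, cascades and holomorphic systems. It is verified for a class of Lur'e systems in Section VI.

## IV. Norms, cone fields, chaotic inputs

**Definition 1.** $\Sigma$ is *nonexpansive* on $\mathcal D$ if there are norms $|\cdot|_x$ on $T_x\mathcal X$, $x\in\mathcal D$, locally uniformly equivalent to a Riemannian norm, such that
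$$|\partial g(x)v|_{g(x)}\le|v|_x$$
for all $v$, whenever $g\in\mathcal F$ and $x,g(x)\in\mathcal D$.

**Definition 2.** A *multicone field* on $\mathcal D$ is an open set $\mathcal K\subseteq T\mathcal D$ with two properties.

- (K1) Each fiber $\mathcal K(x)$ is nonempty, and its connected components are convex cones.
- (K2) Each point has a coordinate neighborhood and a constant covector $\alpha$ such that $|v|<|\alpha(v)|$ for all $(x,v)\in\mathcal K$ over that neighborhood.

It is a *cone field* if every fiber is connected. $\Sigma$ is *differentially positive* with respect to $\mathcal K$ if
$$\partial g(x)\mathcal K(x)\subseteq\mathcal K(g(x))$$
whenever $g\in\mathcal F$ and $x,g(x)\in\mathcal D$.

Condition (K2) does not depend on the coordinates. The closure of each component of a fiber is a *proper* cone, that is, closed, convex, pointed and solid. For connected fibers, Definition 2 is the invariance property of [4] with $\delta u=0$, except that smoothness of the field is replaced by openness.

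**Definition 3.** $\Sigma$ is *universal* at $x^*$ if there are smooth coordinates in $\mathbb R\times\mathbb R^{n-1}$, centered at $x^*$, with the following property. For every smooth $P:\mathbb R\to\mathbb R$ there are $F_N\in\mathcal F$ and $\delta_N\downarrow0$ such that
$$\delta_N^{-1}F_N(\delta_NX,\delta_NY)\longrightarrow(P(X),0),$$
with all derivatives, uniformly on compact sets.

**Definition 4.** An input $u$ on $[0,\infty)$ is *chaotic in* $\mathcal V\subseteq\mathcal X$ if there are a nonempty open set $\mathcal B$ and times $0=t_0<t_1<\cdots$, with gaps bounded above and away from zero, such that $\psi(t_k,\mathcal B,u)\subseteq\mathcal V$ for all $k$ and
$$\liminf_{k\to\infty}\frac1{t_k}\log\|\partial\psi(t_k,x,u)\|>0\qquad\text{for almost every }x\in\mathcal B.$$

Here the norm comes from a fixed Riemannian metric, whose choice is immaterial when $\mathcal V$ is relatively compact. Definition 4 describes chaos that is seen from typical initial conditions. An unstable horseshoe is not enough to satisfy it.

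## V. A converse theorem

### A. Behavior dichotomy

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

- (i) $\Sigma$ is neither nonexpansive on $\mathcal D$ nor differentially positive with respect to a multicone field on $\mathcal D$.
- (ii) $\Sigma$ is universal at $x^*$.
- (iii) Every neighborhood of $x^*$ admits a chaotic input.

If (i) fails, every point of $\mathcal D$ has a neighborhood that admits no chaotic input.

The input in (iii) takes values in a compact subset of $\mathcal U$. It is almost any realization of a concatenation of independent, identically distributed blocks.

Several cones may be attached to a state because the inputs that reach it need not be deformable into one another. When they are, one cone suffices.

**Proposition 1.** Under Assumption 1, suppose that $\{\partial g(x^*):g\in\mathcal F,\ g(x^*)=x\}$ is connected for each $x\in\mathcal D$. If $\Sigma$ is differentially positive with respect to a multicone field on $\mathcal D$, then it is differentially positive with respect to a cone field on $\mathcal D$.

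### B. Strange attractors under periodic inputs

A *strange attractor* of a map is a compact invariant set whose basin has nonempty interior and which contains a dense orbit along which the derivative grows exponentially. We use two known results about smooth families $\Psi_a$ of embeddings. Closeness is meant jointly in $(a,X,Y)$, in the smooth topology, on a sufficiently large compact set.

- If $\Psi_a$ is close enough to $(X,Y)\mapsto(1-aX^2,0)$, it has a strange attractor for a set of parameters of positive Lebesgue measure (Viana [19]).
- If $n=2$ and $\Psi_a$ is close enough to $(X,Y)\mapsto(X^2+a,0)$, it has a physical SRB measure for a set of parameters of positive Lebesgue measure (Berger [20, Theorem 0.1]).

The proof of Theorem 1 approximates polynomial maps together with their dependence on the coefficients (Lemma 7). The next statement follows at once.

**Corollary 1.** Under Assumptions 1 and 2, suppose that (i) holds. Then every neighborhood of $x^*$ contains a strange attractor of the period map of some periodic input. For $n=2$, every neighborhood also supports a physical SRB measure of such a period map.

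Theorem 1 itself does not depend on [19] or [20].

### C. Scope of the result

**Remark 1.** Assumption 2 cannot simply be dropped. The system $\dot x=Ux+u$, with input $(U,u)$, generates rotations and dilations about every point, so it satisfies (i). Its transition maps are affine, so it is not universal.

**Remark 2.** The chaos excluded by Theorem 1 is local. A cone field need not exclude chaos on a large scale, as the unstable cones of an Anosov flow show. For a constant cone on a vector space, the exclusion holds in every bounded set.

**Remark 3.** We do not obtain smooth cone fields in general. Strict differential positivity cannot be required, as Section VII shows. The constructed inputs may have long periods, and the attractors may be small.

## VI. Feedback systems

### A. Foci and Hopf bifurcations

Call an equilibrium a *focus* if none of the eigenvalues of maximal real part of its Jacobian is real. Call it *unstable* if some eigenvalue has positive real part. Equilibria are taken for constant inputs in $\mathcal U$.

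**Corollary 2.** Under Assumptions 1 and 2, if $\mathcal D$ contains a focus, then $\Sigma$ is either nonexpansive on $\mathcal D$ or universal at $x^*$. If $\mathcal D$ also contains an unstable equilibrium, then $\Sigma$ is universal at $x^*$. Every connected branch of equilibria through $x^*$ with controllable linearizations lies in $\mathcal D$.

Consider such a branch along which stability is lost because a complex pair crosses into the right half plane. Suppose that $\mathcal U$ is connected and that Assumption 2 holds at the stable equilibria. By analyticity in $u$, shrinking $\mathcal U$ does not change the spaces $\mathfrak g_j$. Hence Corollaries 1 and 2 apply to every neighborhood of the critical input value, and periodic inputs of arbitrarily small amplitude about that value produce strange attractors. In contrast with [8], [9], no large shear is needed, but the waveform has to be designed.

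### B. Lur'e systems

Consider
$$\dot x=Ax+b\,\big(u-\varphi(cx)\big),\qquad x\in\mathbb R^n,\quad n\ge2,\tag{1}$$
with scalar input. We assume that $(A,b,c)$ is minimal, that $\varphi$ is analytic, and that $\varphi'$ is bounded and not constant. Put $A_\kappa=A-\kappa bc$, and let $\kappa_-=\inf\varphi'$ and $\kappa_+=\sup\varphi'$.

**Theorem 2.** Let $x^*$ be an exponentially stable equilibrium of (1) for an input value in $\mathcal U$. Then Assumptions 1 and 2 hold. If $\mathcal U=\mathbb R$, exactly one of the following holds.

- (a) The matrices $e^{tA_{\kappa_-}}$ and $e^{tA_{\kappa_+}}$, $t\ge0$, are nonexpansive in a common norm or preserve a common proper cone. In this case no input is chaotic in any bounded set.
- (b) The system is universal at $x^*$, and every neighborhood of $x^*$ admits a chaotic input.

For unconstrained inputs, the possibility of chaos therefore depends on $\varphi$ only through its extreme slopes. State-dependent norms and cones give nothing beyond constant ones.

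### C. Negative feedback of monotone systems

It is proposed in [4] to derive cone fields for negative feedback loops from the order properties of their components. For oscillating loops of the form (1), no cone field can serve for all inputs.

**Corollary 3.** In (1), let $A$ be Hurwitz, let $ce^{tA}b\ge0$ for $t\ge0$, and let $\varphi'\ge0$. Each constant input then has a unique equilibrium. Suppose that the interval $\mathcal U$ contains a value whose equilibrium $x^*$ is exponentially stable and a value whose equilibrium is unstable. Then the system preserves no multicone field on $\mathcal D$ and is universal at $x^*$.

## VII. Extended example: the damping threshold of the forced pendulum

Consider
$$\dot\vartheta=v,\qquad \dot v=-\sin\vartheta-kv+u,\qquad k>0,$$
with the angle lifted to the real line. This system has the form (1).

Let $k\ge2$. The cone $\{\delta\vartheta\ge0,\ \delta\vartheta+\delta v\ge0\}$ of [4] is invariant for every torque. On the face $\delta\vartheta=0$ we have $\dot{\delta\vartheta}=\delta v\ge0$. On the other face,
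$$\tfrac{d}{dt}(\delta\vartheta+\delta v)=(k-1-\cos\vartheta)\,\delta\vartheta\ge0 .$$
Under a bounded torque, the image at time $t$ of a compact set has diameter $O(1+t)$. Estimate (7) of the appendix then gives $\int_\Pi\|\partial\psi(t,x,u)\|\,dx=O(1+t)$ on parallelograms $\Pi$ that cover the plane. Summing over integer times with weights $t^{-3}$ shows that almost every derivative grows at most polynomially. Hence almost no solution has a positive Lyapunov exponent.

Let $k<2$. Choose $u_0\in[0,1)$ with $k^2<4\sqrt{1-u_0^2}$, and let $\mathcal U$ be any open interval containing $[u_0,1]$. The equilibrium $(\arcsin u_0,0)$ is a stable focus. The branch $(\vartheta,0)$, $u=\sin\vartheta$, continues past $\vartheta=\pi/2$ to saddles. By Corollary 2 the pendulum is universal, and by Corollary 1 some periodic torques produce strange attractors.

Thus *a bounded chaotic torque exists if and only if $k<2$.* The absence of chaos under periodic forcing for $k>2$ is classical [21]. Martins [22] showed that the constant $2$ is optimal for the attractor to be a circle.

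For constant torque, [4] suggests that differential positivity may extend to a range of dampings below $2$. The example shows that it does not extend to the open system with the torque ranges above. At $k=2$ and $\mathcal U=\mathbb R$, the system is not nonexpansive, and the Jordan block at the origin prevents strict positivity. This is why Theorem 1 uses the non-strict notion.

## VIII. Conclusions

For nondegenerate analytic systems with a stable, linearly controllable regime, the absence of local input-induced chaos is equivalent to the existence of an invariant norm or an invariant multicone field. When neither exists, inputs reproduce every one-dimensional map on a small scale.

Three questions remain open. The first is a classification for reducible systems, such as cascades. The second is to find conditions under which the cone field can be chosen smooth. The third is to bound the period of a chaotic forcing and the size of its attractor.

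## Appendix

A *loop* is a map $g\in\mathcal F$ with $g(x^*)=x^*$. The derivatives of loops at $x^*$ form a semigroup $\mathsf S\subseteq GL(V)$. Let $G$ be the connected matrix group with Lie algebra $\mathfrak g_0$. Besides textbook facts, we use three results.

**(R1)** (Cartan; see [23].) Let $\mathfrak g\subseteq\mathfrak{gl}(n,\mathbb C)$ be an irreducible Lie algebra. Suppose that in every positive degree there is a nonzero homogeneous polynomial vector field whose Jacobian lies in $\mathfrak g$ at every point. Then $\mathfrak g$ is $\mathfrak{sl}$, $\mathfrak{gl}$, $\mathfrak{sp}$ or $\mathfrak{sp}\oplus\mathbb CI$.

**(R2)** (Nagano [24], Krener [25].) Each orbit of a family of analytic vector fields is a weakly embedded submanifold, whose tangent spaces are spanned by the generated Lie algebra. Suppose that the orbit of $p$ has dimension $q$. Then there are fields $X_1,\dots,X_q$ in the family such that $t\mapsto e^{t_qX_q}\cdots e^{t_1X_1}p$ has rank $q$ at some $t$ with positive entries, and these entries can be taken arbitrarily small.

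**(R3)** (Goldsheid and Margulis [26]; see also [27, Chapter 6].) The Zariski closure of a semigroup in $GL(V)$ is a group. If it contains $SL(V)$ or $Sp(V)$, the semigroup contains a matrix with a simple real eigenvalue that exceeds all others in modulus.

### A. Brackets and regular inputs

**Lemma 1.** The group $G$ contains $SL(V)$, or $Sp(V)$ for some symplectic form. In particular it is transitive on $V\setminus\{0\}$ and on $V^*\setminus\{0\}$. Moreover,
$$W_j(v):=\{Q(v):Q\in\mathfrak g_j\}=V\qquad\text{for all }j\ge0,\ v\ne0.$$

*Proof.* Solutions from $x^*$ stay in its orbit and fill a neighborhood of $x^*$. By (R2), $\mathfrak L(x^*)=V$. Bracketing with a field whose value at $x^*$ is $a$ shows that the directional derivative $\partial_a$ maps $\mathfrak g_{j+1}$ into $\mathfrak g_j$, for every $a\in V$.

Hence $\mathfrak g_j=0$ implies $\mathfrak g_{j+1}=0$. An analytic field is determined by its Taylor series and $\dim\mathfrak L=\infty$, so no $\mathfrak g_j$ vanishes. Repeated differentiation also shows that the Jacobian of any $Q\in\mathfrak g_j$ lies in $\mathfrak g_0$ at every point.

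Thus (R1) applies to $\mathfrak g_0\otimes\mathbb C$. In the symplectic cases, the form $\omega$ preserved by $[\mathfrak g_0,\mathfrak g_0]$ is unique up to scale and can be taken real. This proves the claims about $G$, and the claim about $W_0$. Let $j\ge1$.

Suppose that $G\supseteq SL(V)$. The subspace $W_j(v)$ is invariant under the stabilizer of $v$, so it is $0$, $\mathbb Rv$ or $V$. If it is not $V$ for one $v\neq0$, then $W_j(v)\subseteq\mathbb Rv$ for all $v$, by transitivity. Take $Q\in\mathfrak g_{j+1}$. Then $\partial_aQ(v)\in\mathbb Rv$ for all $a$, and Euler's identity gives $Q(v)=q(v)v$ for a scalar function $q$. Now
$$\partial_aQ(v)=\partial_aq(v)\,v+q(v)\,a,$$
and choosing $a\notin\mathbb Rv$ gives $q(v)=0$. So $\mathfrak g_{j+1}=0$, a contradiction.

Otherwise $n\ge4$ and $\mathfrak{sp}\subseteq\mathfrak g_0\subseteq\mathfrak{sp}\oplus\mathbb RI$. Each $Q\in\mathfrak g_j$ satisfies $L_Q\omega=\theta\omega$, with $\theta$ a homogeneous polynomial of degree $j$. Then $d\theta\wedge\omega=0$, which forces $\theta=0$. So $\mathfrak g_j$ is a nonzero submodule of the fields with homogeneous Hamiltonians of degree $j+2$. That $\mathfrak{sp}$-module is irreducible, so $\mathfrak g_j$ is all of it. Its values at $v\ne0$ fill $V$. ∎

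Fix an order $d\ge1$. Let $\Gamma$ be the connected Lie group of $d$-jets at $x^*$ generated by the flows of the fields of $\mathfrak L$ that vanish at $x^*$. Its linear parts form $G$.

**Lemma 2.** There is a smooth family $g_{\nu,z}\in\mathcal F$, defined for $\nu$ near the identity of $\Gamma$ and $z$ near $x^*$, such that
$$g_{\nu,z}(x^*)=z,\qquad j^dg_{\nu,z}=j^dg_{1,z}\circ\nu\quad\text{at }x^*.\tag{2}$$
For every curve $\gamma$ with $\gamma(0)=x^*$ and $\dot\gamma(0)\ne0$, the map $(\nu,z)\mapsto j^d(g_{\nu,z}\circ\gamma)(0)$ is a submersion into the manifold of $d$-jets of curves.

*Proof.* Lift the fields $f(\cdot,u)$, by composition on the left, to the manifold of invertible $d$-jets with source $x^*$. Let $\mathcal O$ be the orbit of the identity jet. Lifts of fields of $\mathfrak L$ are tangent to the orbits, so $\Gamma\subseteq\mathcal O$. Composition on the right commutes with the lifted flows, so $\mathcal O\circ\Gamma\subseteq\mathcal O$.

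By (R2), some piecewise constant input, with its durations as parameters, parametrizes a neighborhood in $\mathcal O$ of a jet $J$ whose target $y$ is close to $x^*$. We may therefore choose the durations smoothly in $\nu$ so that the resulting map $g_\nu$ has jet $J\circ\nu$. Then $g_{\nu,z}=\chi_{y,z}\circ g_\nu$ satisfies (2).

A field with leading term $Q\in\mathfrak g_{j-1}$ displaces $\gamma(t)$ at the rate $Q(\dot\gamma(0))t^j+O(t^{j+1})$. By Lemma 1 these displacements, for $1\le j\le d$, span all variations of the $d$-jet that fix the base point. The parameter $z$ moves the base point. ∎

Call a map *regular of order $d$* if it has the form $g'\circ g_{\nu,z}$ with $g'\in\mathcal F$. Regularity is preserved by composition on the left. A regular map inherits the submersion property of Lemma 2. The jet of a regular loop can be composed on the right with any element of $\Gamma$ near the identity, and the result is again the jet of a regular loop.

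Put $M_\nu=\partial g_{\nu,x^*}(x^*)\in\mathsf S$. For $v\ne0$ and a covector $\eta\ne0$, the maps $\nu\mapsto M_\nu v$ and $\nu\mapsto\eta M_\nu$ are submersions.

Finally, let $x_0\in\mathcal D$, with $g_1(x^*)=x_0$ and $g_2(x_0)=x^*$. For $x$ near $x_0$, the map $g_1\circ\chi_{x^*,g_1^{-1}(x)}$ sends $x^*$ to $x$, and $\chi_{g_2(x),x^*}\circ g_2$ sends $x$ to $x^*$. Denote their derivatives at those points by
$$E_{\rm in}(x):V\to T_x\mathcal X,\qquad E_{\rm out}(x):T_x\mathcal X\to V.$$
Both are invertible and continuous in $x$.

### B. A norm or a saddle, a cone or a tangency

**Lemma 3.** If $\Sigma$ is not nonexpansive on $\mathcal D$, there is a loop $h$ such that $\partial h(x^*)$ has a simple eigenvalue $\sigma>1$ and all its other eigenvalues have modulus less than $\sigma^{-2}$.

*Proof.* Suppose that $\mathsf S$ is bounded by $C$, and set
$$|v|_x=\sup\{|\partial g(x)v|:\ g\in\mathcal F,\ g(x)=x^*\}.$$
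These norms do not increase along trajectories in $\mathcal D$, and
$$|E_{\rm out}(x)v|\le|v|_x\le C\,|E_{\rm in}(x)^{-1}v|.$$
So $\Sigma$ would be nonexpansive. Hence $\mathsf S$ is unbounded.

The Zariski closure of $\mathsf S$ contains the matrices $M_1^{-1}M_\nu$, hence it contains $G$. By (R3), after squaring, there are $E\in\mathsf S$ and $\varrho>0$ such that $\varrho^{-k}E^k$ converges to a rank one projection $\pi=e_0\ell_0$.

Among the $M_\nu$, choose $R_1,\dots,R_n$ and $R_1',\dots,R_n'$ so that the $R_je_0$ form a basis of $V$ and the $\ell_0R_i'$ form a basis of $V^*$. Then
$$\|W\|_*=\max_{i,j}|\ell_0R_i'WR_je_0|$$
is a norm on matrices.

There is $C'$ such that, for every $r>0$, some $W\in\mathsf S$ has $r\le\|W\|_*\le C'r$. To find it, take $W_0\in\mathsf S$ with $\|W_0\|_*\ge r$. The sequence $Z^jW_0$ tends to zero, and its last term of norm at least $r$ will do.

Take such a $W_k$ for $r=2\varrho^{-2k}$, and let $(i,j)$ attain the maximum in $\|W_k\|_*$. Along a subsequence,
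$$E^kR_i'W_kR_jE^k\longrightarrow s\pi,\qquad |s|\ge2.$$
The squares of these elements of $\mathsf S$ converge to $s^2\pi$. For large $k$ they have a simple real eigenvalue near $s^2$, and their other eigenvalues tend to zero. ∎

Fix such a loop $h$. Choose smooth coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ in which its local unstable and stable manifolds are $\{\zeta=0\}$ and $\{\xi=0\}$. Then
$$h(\xi,\zeta)=\big(\sigma\xi+a_1(\xi,\zeta)\,\xi,\ B\zeta+a_2(\xi,\zeta)\,\zeta\big),\tag{3}$$
where $a_1,a_2$ are smooth and vanish at the origin. The spectral radius $r_B$ of $B$ satisfies $0<r_B<\sigma^{-2}$. Let $e=(1,0)$, and let $\ell$ denote the first coordinate.

**Lemma 4.** Fix $d\ge1$. If $\ell(\partial g(x^*)e)\ne0$ for every regular loop $g$ of order $d$, then $\Sigma$ is differentially positive with respect to a multicone field on $\mathcal D$.

*Proof.* Define
$$C^*(x)=\{\ell\circ\partial g(x):\ g\in\mathcal F,\ g(x)=x^*\},$$
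$$\mathcal G=\{(x,v)\in T\mathcal D:\ \eta(v)\ne0\text{ for all }\eta\in C^*(x)\}.$$
Let $\mathcal K$ be the interior of $\mathcal G$ in $T\mathcal D$. It is invariant under positive scaling of vectors.

*Invariance.* If $x,g(x)\in\mathcal D$, then $C^*(g(x))\,\partial g(x)\subseteq C^*(x)$. So $\mathcal G$ is invariant. The tangent map of $g$ is open, so $\mathcal K$ is invariant too.

*Nonempty fibers.* Given $x\in\mathcal D$, choose a regular $g$ with $g(x^*)=x$. As its parameters vary, $(g(x^*),\partial g(x^*)e)$ fills an open subset of $T\mathcal D$ that meets $T_x\mathcal X$. This set lies in $\mathcal G$, because a regular map followed by a return to $x^*$ is a regular loop.

*Property (K2).* The set $C^*(x)$ contains all covectors $\ell M_\nu E_{\rm out}(x)$. For $x$ near a given point, it therefore contains a fixed closed ball, with center $\eta_0$ and radius $r>0$. No element of this ball vanishes on $v\in\mathcal K(x)$. Hence $|\eta_0(v)|>r|v|$.

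*Convexity.* Let $v_0,v_1$ lie in one component of $\mathcal K(x)$. Join them by a path, and let $Q\subset\mathcal K(x)$ be a compact connected neighborhood of the path. In a chart, $Q\subset\mathcal K(x')$ for all $x'$ near $x$. Every $\eta\in C^*(x')$ has constant sign on $Q$, hence on its convex hull. That hull is a neighborhood of the segment $[v_0,v_1]$. So the segment lies in $\mathcal K(x)$. ∎

### C. From a tangency to every polynomial

In this subsection, estimates for functions of $(X,Y)$ hold in $C^r$ on any fixed compact set, for any fixed $r$. Their constants do not depend on $N$.

**Lemma 5.** Let $r_B<\lambda<1$, $p\ne0$ and $q>0$. If $\varepsilon=|p|\sigma^N+q$ is small enough, then
$$h^N(pX,qY)=\Big(p\sigma^N\big(X+O(\varepsilon)\big),\ q\big(B^NY+\lambda^NO(\varepsilon)\big)\Big).$$
All intermediate iterates lie within $O(\varepsilon)$ of the origin.

*Proof.* Choose a norm in which $L=\mathrm{diag}(1,B/\lambda)$ satisfies $\|L\|\le1$. Put
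$$\Lambda_j(X,Y)=(p\sigma^jX,\ q\lambda^jY),\qquad h_j=\Lambda_{j+1}^{-1}\circ h\circ\Lambda_j.$$
By (3), $h_j=L+O(\varepsilon_j)$ with $\varepsilon_j=|p|\sigma^j+q\lambda^j$. Moreover $\sum_{j<N}\varepsilon_j=O(\varepsilon)$.

Let $D_j$ be the $C^r$ distance between $h_{j-1}\circ\cdots\circ h_0$ and $L^j$, with $D_0=0$. While $D_j\le1$, the chain rule gives $D_{j+1}\le D_j+C\varepsilon_j$, with $C$ independent of $j$. For small $\varepsilon$, induction gives $D_j=O(\varepsilon)$ for all $j\le N$. ∎

**Lemma 6.** Suppose that (i) holds, and let $d\ge2$. There is a regular loop $g$ of order $d$ with $\ell(g(t,0))=O(t^{d+1})$.

*Proof.* Let $(T_k)$ be the statement that some regular loop of order $d$ satisfies $\ell(g(t,0))=O(t^{k+1})$. Lemma 4 gives $(T_1)$. We prove that $(T_{k-1})$ implies $(T_k)$ for $2\le k\le d$.

*1) A family of folds.* Take a loop $g$ given by $(T_1)$, so that $\ell\,\partial g(x^*)=(0,\eta)$. By Lemmas 1 and 2 this covector can be varied freely. We arrange that $\eta$ does not vanish on some complex eigenvector of $B$ whose eigenvalue has modulus $r_B$. Then, for some $c_0>0$,
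$$b_N:=|\eta B^N|\ge c_0\,r_B^N\qquad\text{for all }N.$$

Next, compose the jet of $g$ on the right with the time-one flow of a small field with leading term $Q\in\mathfrak g_1$. This keeps the linear part, and adds $\ell(\partial g(x^*)Q(e))$ to the coefficient $\beta$ of $\xi^2$ in $\ell\circ g$. By Lemma 1 we can arrange that $\beta\ne0$.

Varying the covector once more gives a smooth family of loops $\phi_s$ with
$$\ell(\phi_s(\xi,\zeta))=s\xi+\beta\xi^2+\eta\zeta+O\big((|s|+|\xi|)\xi^2+(|\xi|+|\zeta|)|\zeta|\big).\tag{4}$$
Restrict $N$ to a subsequence along which $\eta B^N/b_N$ converges to a covector $\eta_\infty\ne0$.

*2) Bending the stable manifold at order $k$.* Fix a real $\kappa\ne0$, and put
$$\rho=\big(b_N\sigma^{-2N}\kappa^{-2}\big)^{1/(2k-1)},\qquad s=\kappa\sigma^N\rho^k.$$
Then $s^2=\rho b_N$. Since $b_N=O(\sigma^{-2N})$, we have $\varepsilon:=|s|+\rho=O(\sigma^{-N/k})$.

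Choose $\lambda\in(r_B,1)$ with $\lambda<r_B\sigma^{1/k}$, and put $L_N=\lambda^N/b_N$. Then $\varepsilon L_N\to0$. Lemma 5 gives
$$h^N(\kappa\rho^kX,\rho Y)=\Big(s\big(X+O(\varepsilon)\big),\ s^2\big(B^NY/b_N+O(\varepsilon L_N)\big)\Big).$$
The second component is $O(s^2L_N)$. So the remainder in (4), divided by $s^2$, is $O(|s|+|s|L_N+s^2L_N^2)$, which tends to zero. Therefore
$$s^{-2}\,\ell\big(\phi_s\circ h^N(\kappa\rho^kX,\rho Y)\big)\longrightarrow X+\beta X^2+\eta_\infty Y.$$

The left side vanishes at the origin. By the implicit function theorem, its zero set near the origin is a graph $X=\Theta_N(Y)$ with $\Theta_N(0)=0$. The jets of $\Theta_N$ at $0$ converge to those of $\Theta(\eta_\infty Y)$, where
$$\Theta(y)=\frac{\sqrt{1-4\beta y}-1}{2\beta}=\sum_{j\ge1}\theta_jy^j,\qquad \theta_j\ne0\text{ for all }j.$$

In the original coordinates, the loop $\phi_s\circ h^N$ maps the germ of the graph
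$$\xi=H_N(\zeta):=\kappa\rho^k\,\Theta_N(\zeta/\rho)$$
into $\{\xi=0\}$. The Taylor term of degree $j$ of $H_N$ carries the factor $\rho^{k-j}$. Hence
$$j^kH_N(0)\longrightarrow\kappa\,\theta_k\,(\eta_\infty\zeta)^k.\tag{5}$$

*3) Matching.* By $(T_{k-1})$ and the submersion property, there is a regular loop $g$ with
$$g(t,0)=\big(\beta't^k+O(t^{k+1}),\ \zeta(t)\big),\qquad \beta'\ne0,\quad \eta_\infty\dot\zeta(0)\ne0.$$
In step 2, choose $\kappa$ so that $\kappa\theta_k(\eta_\infty\dot\zeta(0))^k=\beta'$. By (5), the $k$-jets of the curves $\gamma_N(t)=(H_N(\zeta(t)),\zeta(t))$ converge to the $k$-jet of $g(t,0)$.

For large $N$, the submersion property gives a regular loop $\tilde g$ such that $\tilde g(t,0)$ has the same $k$-jet as $\gamma_N$. Then $\phi_s\circ h^N\circ\tilde g$ is a regular loop that satisfies $(T_k)$. ∎

**Lemma 7.** Suppose that (i) holds, and let $d\ge2$. Let $P$ range over a bounded open set of polynomials of degree at most $d$. For large $N$ there are exponentially small scales $\delta_N$ and maps $F_{N,P}\in\mathcal F$, smooth in $P$, such that
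$$\Psi_{N,P}(X,Y):=\delta_N^{-1}F_{N,P}(\delta_NX,\delta_NY)=(P(X),0)+O(e^{-c_1N})\tag{6}$$
for some $c_1>0$. The estimate includes derivatives with respect to the coefficients of $P$. On compact sets, $\|(\partial\Psi_{N,P})^{-1}\|\le e^{CN}$.

*Proof.* By Lemma 6 and the submersion property, there is a smooth family $g_\mu\in\mathcal F$, for small $\mu\in\mathbb R^{d+1}$, with
$$g_\mu(\xi,\zeta)=\Big(\sum_{j=0}^d\mu_j\xi^j+O(|\xi|^{d+1}+|\zeta|),\ O(|\xi|+|\zeta|)\Big).$$
Put
$$\epsilon=\sigma^{-N},\qquad \tau=\epsilon^{4/(2d-1)},\qquad \delta_N=\tau\epsilon,$$
so that $\tau\epsilon^2=\tau^{d+1/2}$. For $P=\sum p_jX^j$, take $\mu_j=\tau^{d+1/2-j}p_j$, which tends to zero. Set
$$F_{N,P}=h^N\circ g_\mu\circ h^N.$$

We follow the point $\delta_N(X,Y)$, using Lemma 5 with $\lambda=\sigma^{-2}$.

- The first factor $h^N$ sends it to $\big(\tau(X+O(\tau)),\ O(\tau\epsilon^3)\big)$.
- The map $g_\mu$ sends this to $\big(\tau\epsilon^2(P(X)+O(\tau^{1/2}+\epsilon)),\ O(\tau)\big)$.
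- The last factor $h^N$, with $p=\tau\epsilon^2$ and $q=\tau$, sends this to $\big(\tau\epsilon(P(X)+O(\tau^{1/2}+\epsilon)),\ O(\tau\epsilon^2)\big)$.

Dividing by $\delta_N$ gives (6). The family $g_\mu$ is smooth and $P\mapsto\mu$ is linear with small norm, so the estimates persist under differentiation in $P$. Finally, $\partial\Psi_{N,P}$ is a product of $2N+1$ Jacobians with uniformly bounded inverses. ∎

### D. Proofs of Section V

*Proof of Theorem 1.*

**(i) implies (ii).** Approximate $P$ by polynomials in $C^r([-r,r])$, apply Lemma 7, and take a diagonal sequence as $r\to\infty$. The coordinates depend only on $h$.

**(i) implies (iii).** We use the Euclidean norm in the coordinates $(\xi,\zeta)$, and the family of Lemma 2 of order one. Let $\nu$ be random, with a smooth compactly supported density. Let $z$ be independent of $\nu$ and uniform on $\{|z|\le1/2\}$. Fix $j$ such that $\|M_\nu Z^j\|\le1/8$ on the support of $\nu$.

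Let $P(X)=\cos(d\arccos(X/2))$. This is a polynomial of degree $d$, and $d$ will be chosen below. For $|X|\le1$ and $\vartheta=\arccos(X/2)$,
$$|P(X)|\le1,\qquad |P'(X)|\ge\tfrac d2\,|\sin d\vartheta|.$$
With $\delta=\delta_N$, consider the random transition map $F_{N,P}\circ g_{\nu,\delta z}\circ g_*^j$. Its rescaling by $\delta$ is $\Phi=\Psi_{N,P}\circ R$, where
$$R(w)=z+M_\nu Z^jw+O(\delta)\quad\text{in }C^1.$$
For large $N$, $R$ maps the ball $\{|w|<2\}$ into the unit ball. So $\Phi$ maps $\{|w|<2\}$ into itself.

Fix $|w|<2$ and $|v|=1$. All estimates below are uniform in $w$ and $v$. The first component of $\partial\Phi(w)v$ differs by at most an exponentially small $e_N$ from
$$D=P'\big(\ell(z+M_\nu Z^jw)\big)\cdot\ell(M_\nu Z^jv).$$

The second factor of $D$ is bounded and has a bounded density, since it is a submersion in $\nu$. The argument of $P'$ lies in $[-3/4,3/4]$ and has a bounded density, because of $z$. These bounds do not depend on $d$. The integrals $\int_0^\pi|\log|\sin d\vartheta||^i\,d\vartheta$, $i=1,2$, are finite and do not depend on $d$ either. Hence
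$$\mathbb E\log|D|\ge\log d-C_0,\qquad \mathbb E\,(\log|D|)^2\le C_d,$$
with $C_0$ independent of $d$.

By Chebyshev's inequality, the event $|D|<2e_N$ has probability $O(N^{-2})$. On this event $\log|D|<0$, and Lemma 7 gives $\log|\partial\Phi(w)v|\ge-O(N)$. Outside it, $|\partial\Phi(w)v|\ge|D|/2$. Therefore
$$\mathbb E\log|\partial\Phi(w)v|\ge\log d-C_0-\log2-O(1/N).$$
Choose $d$, and then $N$, so that the right side is at least $1$ and the ball $\mathcal B$ of radius $2\delta_N$ lies in the prescribed neighborhood.

Concatenate independent copies $\Phi_1,\Phi_2,\dots$ of this block. Their durations are bounded above and away from zero. The increments of
$$\log|\partial(\Phi_k\circ\cdots\circ\Phi_1)(w)v|$$
are bounded and have conditional expectation at least $1$. By the strong law for bounded martingale differences, this quantity divided by $k$ has lower limit at least $1$, almost surely, for each $w$. By Fubini's theorem, almost every realization of the input has this property for almost every $w$. Such an input is chaotic.

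**If (i) fails, there is no local chaos.** In the nonexpansive case, the derivatives in Definition 4 are bounded whenever $\mathcal V$ is relatively compact in $\mathcal D$.

In the differentially positive case, let $\mathcal V$ be a small coordinate ball on which (K2) holds. If a $C^1$ curve $\gamma:[t_1,t_2]\to\mathcal V$ is tangent to $\mathcal K$, then $\alpha(\dot\gamma)$ never vanishes. Hence
$$\mathrm{length}(\gamma)\le|\alpha(\gamma(t_2)-\gamma(t_1))|.$$
Since $\mathcal K$ is open, each point of an open set $\mathcal B\subseteq\mathcal V$ is interior to a parallelepiped $\Pi\subset\mathcal B$ whose edge directions lie in $\mathcal K(x)$ for all $x\in\Pi$.

Let $g\in\mathcal F$ map $\Pi$ into $\mathcal V$. Apply the length bound to the images of segments parallel to the edges, and integrate. This gives
$$\int_\Pi\|\partial g(x)\|\,dx\le C_\Pi\,\mathrm{diam}\,g(\Pi).\tag{7}$$
So $\sum_{k\ge1}k^{-2}\|\partial\psi(t_k,x,u)\|$ is finite for almost every $x\in\mathcal B$, and $u$ is not chaotic in $\mathcal V$. This proves the last assertion of the theorem, and shows that (iii) implies (i).

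**(ii) implies (i).** If $\Sigma$ were nonexpansive, $\|\partial F_N(0)\|$ would be bounded for large $N$ by a constant independent of $P$. But it converges to $|P'(0)|$, which is arbitrary.

Suppose that $\Sigma$ is differentially positive. Take $P(X)=X^2$, and $v\in\mathcal K(x^*)$ with first coordinate $v_1\ne0$. For large $N$, the length bound applies to the curves
$$t\mapsto\delta_N^{-1}F_N(\delta_Ntv),\qquad |t|\le1.$$
They converge in $C^1$ to $(t^2v_1^2,0)$. The limit has equal endpoints and positive length, a contradiction. ∎

*Proof of Proposition 1.* Write $\mathsf S(x)$ for the connected set in the statement, and fix $v\in\mathcal K(x^*)$. Let $\mathcal K'(x)$ be the component of $\mathcal K(x)$ that contains $\mathsf S(x)v$. The inclusion $\partial g(x)\mathsf S(x)\subseteq\mathsf S(g(x))$ shows that $\mathcal K'$ is invariant.

The map $x\mapsto E_{\rm in}(x)v$ is a continuous local section of $\mathcal K'$. If $w\in\mathcal K'(x)$, the segment from $E_{\rm in}(x)v$ to $w$ lies in $\mathcal K(x)$. By compactness this remains true for nearby $(x,w)$. So $\mathcal K'$ is open. ∎

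### E. Proofs of Section VI

*Proof of Corollary 2.* Let $x\in\mathcal D$ be an equilibrium with Jacobian $J$, and let $\mathcal K$ be an invariant multicone field. By continuity in $t\ge0$, $e^{tJ}$ preserves each component of $\mathcal K(x)$, hence it preserves a proper cone. By the Perron–Frobenius theorem for such semigroups [28], the spectral abscissa of $J$ is an eigenvalue. So $x$ is not a focus.

An unstable equilibrium in $\mathcal D$ contradicts nonexpansiveness. The first two claims now follow from Theorem 1.

Near an equilibrium with controllable linearization, any two states can be steered to each other. The last claim follows by connectedness. ∎

*Proof of Theorem 2.* The system is forward complete because $\varphi$ is Lipschitz. Assumption 1 holds because $(A_\kappa,b)$ is controllable for every $\kappa$.

*1) Low order jets.* The algebra $\mathfrak L$ contains $b$ and $F=Ax-b\varphi(cx)$. For a constant field $a$,
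$$[a,F]=Aa-(ca)\,\varphi'(cx)\,b.$$
Starting from $a=b$ and iterating while $ca=0$, we find a constant field $a\in\mathfrak L$ with $ca\ne0$. Further brackets with $a$ show that $\mathfrak L$ contains $\phi(cx)b$ for every $\phi$ in the span of $1,\varphi'',\varphi''',\dots$

These functions realize every $2$-jet at $cx^*$. Otherwise their $2$-jets would satisfy a nontrivial linear relation. The function $1$ shows that the relation has the form $k_1\phi'+k_2\phi''=0$ at $cx^*$. By analyticity, $k_1\varphi'''+k_2\varphi''''=0$ identically. Then $\varphi'$ is a polynomial, or an affine function plus a real exponential. This is impossible for a bounded nonconstant function.

In coordinates centered at $x^*$, it follows that $bc\in\mathfrak g_0$ and $(cx)^2b\in\mathfrak g_1$. The Jacobian at the equilibrium also lies in $\mathfrak g_0$, so $A\in\mathfrak g_0$.

*2) Irreducibility.* A complex subspace invariant under $A$ and $bc$ either lies in $\ker c$ or contains $b$. By minimality it is zero or the whole space.

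*3) Infinite dimension.* We first find $b'\ne0$ with $cb'=0$ and $(cx)^2b'\in\mathfrak g_1$. If $cb=0$, take $b'=b$. Otherwise let $\pi=bc/(cb)$. The matrix $(I-\pi)A\pi$ is the component of $A$ in an eigenspace of $\mathrm{ad}\,\pi$, so it lies in $\mathfrak g_0$. It equals $b'c$ with $cb'=0$, and $b'\ne0$ by controllability. Then
$$[(cx)^2b,\ (cx)b']=(cb)\,(cx)^2b'.$$

By irreducibility, neither $cMb'$ nor $cM^{-1}b'$ vanishes identically for $M\in G$. Both are analytic on the connected group $G$, so some $M$ makes both nonzero. In suitable linear coordinates, the field $(cx)^2b'$ and its conjugate by $M$ are then nonzero multiples of $x_1^2\partial_2$ and $x_2^2\partial_1$.

These are planar Hamiltonian fields, with Hamiltonians proportional to $x_1^3$ and $x_2^3$. Up to nonzero factors, their Poisson brackets satisfy
$$\{x_1^3,x_2^3\}=x_1^2x_2^2,\qquad \{x_1^k,x_1^2x_2^2\}=x_1^{k+1}x_2,\qquad \{x_1^3,x_1^{k+1}x_2\}=x_1^{k+3}.$$
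So infinitely many $\mathfrak g_j$ are nonzero, and Assumption 2 holds.

*4) Property (a) excludes chaos.* Let $\mathcal U=\mathbb R$. The Jacobian of (1) lies on the segment between $A_{\kappa_-}$ and $A_{\kappa_+}$. Hence every $\partial g(x)$ is a limit of products of matrices $e^{tA_{\kappa_\pm}}$. A common norm bounds all these derivatives. A common cone gives a constant invariant cone field, for which (7) holds in any bounded set. In both cases no input is chaotic in a bounded set, and (i) fails.

*5) If (i) fails, then (a) holds.* The substitution $u=\varphi(cx)+w$ turns (1) into a controllable linear system. So $\mathcal D=\mathbb R^n$, and any state can be steered to any other in any time $T>0$. For small $T$, the derivative of the corresponding open-loop transition map is $I+O(T)$, because $\varphi'$ is bounded.

For given endpoints and duration, the admissible signals $w$ form an affine space. The one of least energy depends continuously on the duration. Hence the hypothesis of Proposition 1 holds.

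Fix $x$, put $\kappa=\varphi'(cx)$, and let $\tau=t/k$. Starting at $x$, apply $u=0$ for time $\tau$ and return to $x$ in time $\tau^2$. Repeating this $k$ times gives the derivative
$$\big(I+\tau A_\kappa+O(\tau^2)\big)^k\longrightarrow e^{tA_\kappa}\qquad(k\to\infty).$$
Adding fast transfers from and to $x^*$ shows that $e^{tA_\kappa}\in\overline{\mathsf S}$. Passing to the limit in $\kappa$ gives $e^{tA_{\kappa_\pm}}\in\overline{\mathsf S}$.

If $\Sigma$ is nonexpansive, $|\cdot|_{x^*}$ is a common norm. If it is differentially positive, Proposition 1 gives an invariant cone field, and the closure of its cone at $x^*$ is a common proper cone. Thus (a) is equivalent to the failure of (i), and Theorem 1 completes the proof. ∎

*Proof of Corollary 3.* The transfer function $H(s)=c(sI-A)^{-1}b$ is positive for real $s\ge0$. The equilibria are $x=-A^{-1}bw$, with $u=w+\varphi(H(0)w)$. This expression is an increasing homeomorphism of the line in $w$. So the equilibria over $\mathcal U$ form a connected branch, which lies in $\mathcal D$ by Corollary 2.

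A real eigenvalue $s\ge0$ of $A_\kappa$ would satisfy $1+\kappa H(s)=0$, which is impossible for $\kappa\ge0$. The unstable equilibrium is therefore a focus. The result follows from Theorem 2, Corollary 2 and Theorem 1. ∎
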